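# Learning Tree Models over Large Alphabets for Prediction in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning of tree-structured graphical models that will be used to predict a few variables from a few others. The error is the largest total variation distance between marginals on $k$ of the $p$ variables. Efficient proper learners that need far fewer than $p$ samples are known for Ising trees with no external field. We give one for arbitrary tree models over an alphabet of any size $q$. It reaches error $\varepsilon$ from $(kq\log p/\varepsilon)^{O(1)}$ samples in time $\mathrm{poly}(p,q,1/\varepsilon)$. All exponents are absolute constants, so the alphabet may grow with $p$. No assumption is made on interaction strengths, ranks of transition matrices or probabilities of symbols. The main tool is a stability theorem: a process whose triples are nearly Markov has nearly the same pairwise marginals as an exact Markov chain on the same alphabet, with a loss polynomial in $q$ and in the logarithm of its length.

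## 1 INTRODUCTION

Graphical models are often fitted in order to answer small queries. A recommender system, for example, predicts one rating from the handful that a user has already given. In such applications the variables can greatly outnumber the samples, and each variable may take many values. The joint distribution is then out of reach, but good predictions only require a model with accurate low-order marginals. Tree models are a natural choice because inference in them is exact and fast.

Bresler and Karzand (2020) formalized this goal and showed that it can be met even when the tree cannot be recovered. Boix-Adserà et al. (2021) then gave an efficient algorithm with the optimal sample complexity $O(\varepsilon^{-2}\log p)$ for pairwise marginals. Both results concern Ising trees with no external field. There each edge is described by one correlation, correlations multiply along paths, and learning is closely tied to fitting a tree metric.

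On a general alphabet each edge carries a stochastic matrix. These matrices need not commute or be invertible, and long-range dependence may pass through symbols that are too rare to be observed. Exhaustive search still succeeds with a number of samples logarithmic in $p$. To our knowledge, however, the best polynomial-time guarantee comes from learning the whole distribution, which takes $\tilde O(q^3p/\varepsilon^2)$ samples (Bhattacharyya et al., 2021). It has remained open whether this exponential gap can be closed.

**Contributions.** We give a proper learner for all tree models whose sample size is polynomial in $q$, $k$, $1/\varepsilon$ and $\log p$, and whose running time is polynomial in all parameters. It uses only three-way marginals and tolerates small adversarial errors in them. The algorithm first finds a tree on which the data are approximately Markov, and then repairs the parameters along its paths. For the second step, we prove that approximate Markov chains are close to exact ones, with polynomial bounds.

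## 2 PROBLEM SETTING

We observe variables $(X_v)_{v\in V}$, with $|V|=p\ge2$, taking values in an alphabet $\Sigma$ of size $q\ge2$. A *tree model* consists of a rooted tree on $V$, a distribution for the root and a transition matrix for each edge. Zero probabilities are allowed. For $k\le p$, the loss is the local total variation
$$\mathrm{locTV}_k(P,Q)=\max_{|S|\le k}\mathrm{TV}(P_S,Q_S),$$
where $P_S$ is the marginal on $S$. It controls the average error of posteriors given $k-1$ observed variables (Bresler and Karzand, 2020).

The learner must be *proper*: it returns a tree model on $V$ and $\Sigma$, with no hidden variables and no additional symbols.

**Assumption 1** (Accurate triples). *The learner is given $\zeta>0$ and the marginals of order at most three of a distribution $\hat P$. There is a tree model $P$, on an unknown tree $T$, with $\mathrm{locTV}_3(P,\hat P)\le\zeta$.*

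We write $\lg$ for the base-two logarithm and $C$ for sufficiently large absolute constants. Running times count arithmetic operations on real numbers, evaluations of elementary functions, and random draws.

## 3 LEARNING TREE MODELS FROM THREE-WAY MARGINALS

Algorithm 1 treats structure and parameters separately. It uses the heavy-path decomposition of Sleator and Tarjan (1983). This splits the edges of a rooted tree into downward paths so that any downward path meets $O(\lg p)$ of them.

> **Algorithm 1: Learning a tree model for prediction**
>
> **Data:** three-way marginals of $\hat P$.
> 1. Find an approximately Markov tree $\hat T$ (Lemma 1).
> 2. Root $\hat T$ and split its edges into heavy paths.
> 3. For each path, build a network that rarely skips a variable (Lemma 2), and convert it to a Markov chain on $\Sigma$ (Lemma 3).
>
> **Return** the model on $\hat T$ with the transition matrices of these chains and the root marginal of $\hat P$.

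### 3.1 Finding An Approximately Markov Tree

**Lemma 1.** *Under Assumption 1, one can find in time $\mathrm{poly}(p,q)$ a tree $\hat T$ on $V$ such that, whenever $c$ lies between $u$ and $v$ in $\hat T$,*
$$I_P(X_u;X_v\mid X_c)\le Cq^{3/2}\sqrt\zeta\,\lg^3p .$$

A proof is given in Appendix A. Matching the marginals on the edges of such a tree is not enough. For example, let $X_1,\dots,X_m$ be copies of one fair bit, each flipped independently with probability $\delta$. Every triple is within $O(\delta)$ of being Markov, and every correlation equals $(1-2\delta)^2$. Yet the chain that matches adjacent pairs has end-to-end correlation $(1-2\delta)^{2(m-1)}$.

### 3.2 Repairing An Approximately Markov Path

We call a distribution $\hat P$ of $X_1,\dots,X_m$ *$\delta$-Markov* if
$$\|\hat P_{acb}-\hat P_{ac}\hat P_{b\mid c}\|_1\le\delta\qquad\text{for all }a<c<b .$$
Let $L=2^h$ be the smallest power of two above $m$. We pad the sequence with constants to obtain $X_0,\dots,X_L$, which is still $\delta$-Markov.

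As an intermediate model, we use chains that may skip time steps. A *network* $F$ is a unit flow from a source to a sink in a directed multigraph whose nodes have times and whose edges go forward in time. Let $\pi(w)$ be the flow through node $w$. The *walk* of $F$ starts at the source and leaves $w$ along edge $e$ with probability $F(e)/\pi(w)$. We write $F[u,v]$ for the probability that it visits both $u$ and $v$.

A *$\Sigma$-network* has its nodes in $\{0,\dots,L\}\times\Sigma$, its source at time $0$ and its sink at time $L$. Its *leak* is the largest probability with which the walk skips a given integer time. A $\Sigma$-network with no leak is a Markov chain on $\Sigma$.

**Lemma 2.** *Let $\hat P$ be $\delta$-Markov and let $\delta'=(2qh)^C\delta^{1/4}$. In time $\mathrm{poly}(L,q)$ one can build a $\Sigma$-network $F$ with leak at most $\delta'$ such that*
$$\big|F[(a,x),(b,y)]-\hat P_{ab}(x,y)\big|\le\delta'$$
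*for all $x,y\in\Sigma$ and all dyadic intervals $[a,b]$ with $0<a<b<L$.*

**Lemma 3.** *Let $\Lambda\ge\max(q,h,C)$ and let $F$ be a $\Sigma$-network with leak at most $\Lambda^{-C}$. In time $\mathrm{poly}(L,\Lambda)$, and with probability at least $1-e^{-\Lambda}$, one can build a Markov chain $Q$ on $\Sigma$ such that*
$$\big|Q_{ij}(x,y)-F[(i,x),(j,y)]\big|\le\Lambda^{-5}\qquad\text{for all }x,y\in\Sigma\text{ and }0<i<j<L .$$

Proofs are given in Appendices B and C.

**Remark 1.** A small leak cannot be ignored, since a typical walk may skip many times. A skipping walk has to remember its destination, and there are no spare symbols in which to store it. Our solution is to simulate a *small* number $N$ of walks and fit one-step transitions to them. The product of these fits has sampling error about $N^{-1/2}$ however long the chain is. In a small sample, rare symbols are almost always unoccupied, so they can store the skipping walks. Most of the proof serves to ensure that collisions in these symbols do little harm.

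The two lemmas give the stability theorem.

**Theorem 1.** *Let $m\ge2$ and $\Lambda\ge\max(q,\lg 2m,C)$. Given the three-way marginals of a $\Lambda^{-C}$-Markov distribution $\hat P$ on $\Sigma^m$, one can find, in time $\mathrm{poly}(m,\Lambda)$ and with probability at least $1-e^{-\Lambda}$, a Markov chain $Q$ on $\Sigma$ with*
$$\max_{i<j}\|Q_{ij}-\hat P_{ij}\|_1\le1/\Lambda .$$

### 3.3 Guarantees For Prediction

We can now state the main result. Both theorems are proved in Appendix D.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$ and suppose that Assumption 1 holds with*
$$\zeta=\Big(\frac{\varepsilon}{kq\lg p}\Big)^{C}.$$
*Then Algorithm 1 runs in time $\mathrm{poly}(p,q,1/\varepsilon)$ and, with probability at least $0.99$, returns a tree model $Q$ with $\mathrm{locTV}_k(P,Q)\le\varepsilon$.*

By Hoeffding's inequality and a union bound, the empirical distribution of $O((q^3+\lg p)/\zeta^2)$ samples is within $\zeta/3$ of the sampling distribution in $\mathrm{locTV}_3$, with probability $0.99$. This gives the following.

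**Corollary 1.** *Tree models can be learned properly to error $\varepsilon$ in $\mathrm{locTV}_k$, with probability at least $0.98$, from $(kq\lg p/\varepsilon)^{O(1)}$ samples in time $\mathrm{poly}(p,q,1/\varepsilon)$. This remains true if the sampling distribution is only within $\zeta/3$ of $P$ in $\mathrm{locTV}_3$ and an adversary replaces a $\zeta/3$ fraction of the samples.*

**Necessity Of The Dependence.** Estimating one pairwise marginal takes $\Omega(q^2/\varepsilon^2)$ samples, and estimating $k$ independent bits takes $\Omega(k/\varepsilon^2)$. Bresler and Karzand (2020) prove a lower bound of $\Omega(\varepsilon^{-2}\log p)$. For $k\ge2$, the sample size in Corollary 1 is therefore optimal up to a fixed power.

## 4 RELATED WORK

The algorithm of Chow and Liu (1968) computes the maximum likelihood tree model. Its sample complexity for learning the joint distribution is nearly linear in $p$ (Bhattacharyya et al., 2021; Daskalakis and Pan, 2021). For zero-field Ising trees, Bresler and Karzand (2020) bound its local error in terms of the largest interaction strength, and Nikolakakis et al. (2021) extend this to noisy samples. Boix-Adserà et al. (2021) remove the dependence on interaction strength with a new algorithm. They also show that the local errors of Chow–Liu accumulate under misspecification, which is the phenomenon in the example of Section 3.1. Bresler and Karzand (2020) and Boix-Adserà et al. (2021) pass from pairs to $k$-tuples at the cost of a factor $k2^k$. Choo et al. (2022) prove a polynomial comparison for the leaves of zero-field Ising trees.

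Finding separators by thresholding conditional mutual information goes back to Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007). Our recursion over pieces with at most two boundary nodes has the form of a top tree (Alstrup et al., 2005). Controlling perturbations of a directed chain by quadratic forms is related to the spectral approximations of Cohen et al. (2017) and Ahmadinejad et al. (2020).

For exact Markov data, it is known that composing one-step fits does not accumulate sampling error. Rao–Blackwell arguments show this for acyclic Markov reward processes (Grünewälder and Obermayer, 2011) and for Gaussian linear systems (Karlsson et al., 2022). Bresler and Karzand (2020) prove a version for products of correlations. Appendix C.4 uses a martingale form of this fact, applied to simulated data as a rounding device.

## 5 DISCUSSION

We showed that a tree model with accurate small marginals can be found in polynomial time from polylogarithmically many samples, with polynomial dependence on the alphabet size and no regularity assumptions.

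The result has limitations. The exponents are large and we have not optimized them, so the algorithm is not practical as stated. For pairwise marginals of zero-field Ising trees, Boix-Adserà et al. (2021) need fewer samples and tolerate errors proportional to $\varepsilon$. We do not know whether a learner that is polynomial in $q$ can match either guarantee.

## References

- A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford and S. Vadhan. High-precision estimation of random walks in small space. *FOCS*, 2020.
- S. Alstrup, J. Holm, K. de Lichtenberg and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms*, 2005.
- A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.
- E. Boix-Adserà, G. Bresler and F. Koehler. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. *FOCS*, 2021.
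- G. Bresler and M. Karzand. Learning a tree-structured Ising model in order to make predictions. *Annals of Statistics*, 2020.
- A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. *NeurIPS*, 2007.
- D. Choo, Y. Dagan, C. Daskalakis and A. V. Kandiros. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291, 2022.
- C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 1968.
- M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.
- C. Daskalakis and Q. Pan. Sample-optimal and efficient learning of tree Ising models. *STOC*, 2021.
- S. Grünewälder and K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, 2011.
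- R. Karlsson, M. Willbo, Z. Hussain, R. Krishnan, D. Sontag and F. Johansson. Using time-series privileged information for provably efficient learning of prediction models. *AISTATS*, 2022.
- M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. *UAI*, 2004.
- K. Nikolakakis, D. Kalogerias and A. Sarwate. Predictive learning on hidden tree-structured Ising models. *JMLR*, 2021.
- D. Sleator and R. Tarjan. A data structure for dynamic trees. *JCSS*, 1983.

## Appendix

- **A. Proof of Lemma 1.** We search for separators with thresholds that grow additively with the depth of the recursion.
- **B. Proof of Lemma 2.** We state a perturbation identity for networks and refine a network one dyadic level at a time.
- **C. Proof of Lemma 3.** We assign rare symbols to skips, reroute the skips that receive none, and subsample.
- **D. Proofs of Theorems 1 and 2.** We combine the three lemmas.

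## A PROOF OF LEMMA 1

### A.1 Dependence Graphs

Let $D(u,v\mid c)=I_P(X_u;X_v\mid X_c)^{1/2}$. Paths, branches and hulls refer to the true tree $T$. The *branches* of $c$ are the components of $T-c$, and the *hull* of a set is the smallest subtree containing it. A *boundary edge* of a set is an edge of $T$ with exactly one end in it.

Conditioning on $X_c$ preserves the Markov property on $T$. This gives three facts.

**(A1)** If $y\ne u$ is on the path from $u$ to $v$, then $D(u,v\mid c)\le D(u,y\mid c)$, by data processing. Hence $D(u,v\mid c)=0$ if $c$ is on the path, and every edge $yy'$ of the path has $D(y,y'\mid c)\ge D(u,v\mid c)$.

**(A2)** If $uv$ is an edge of $T$, then $D(u,v\mid x)\le D(u,v\mid y)+D(u,y\mid x)$.

Indeed, $I(u;v\mid x)\le I(u;y\mid x)+I(u;v\mid x,y)$. If $x$ is on the side of $u$, then $I(u;v\mid x,y)\le I(u,x;v\mid y)=I(u;v\mid y)$. The other case is symmetric.

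**(A3)** Partition $V\setminus\{c\}$ so that $D(u,v\mid c)\le\tau$ for all $u,v$ in different parts. If no part meets both $U$ and $W$, then $I(X_U;X_W\mid X_c)\le|U||W|\tau^2$.

To see this, cut one edge between different parts on each $U$–$W$ path that avoids $c$. Given $X_c$, the KL divergence of $P$ from the product of its marginals on the resulting subtrees is the sum of the conditional mutual informations of the cut edges. No subtree meets both $U$ and $W$.

The function $x\ln x$ changes by at most $\sqrt t$ over a subinterval of $[0,1]$ of length $t$. So the estimate $\hat D$ computed from $\hat P$ satisfies $|\hat D-D|\le\gamma/2$, with $\gamma^2=Cq^{3/2}\sqrt\zeta$.

For an integer $\ell\ge0$, let $G_c^\ell$ be the graph on $V\setminus\{c\}$ joining $u$ and $v$ when $\hat D(u,v\mid c)>(\ell-\frac12)\gamma$. Adjacent pairs have $D>(\ell-1)\gamma$, and non-adjacent pairs have $D\le\ell\gamma$. Let $C_\ell(c\to v)$ be the component of $v$, with $C_\ell(c\to c)=\emptyset$. From (A1) we obtain two more facts.

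**(A4)** The hull of a component of $G_c^{\ell+1}$ avoids $c$, and all its edges have $D(\cdot\mid c)>\ell\gamma$. It therefore lies in one branch of $c$ and in one component of $G_c^\ell$.

**(A5)** Boundary edges of a component of $G_c^\ell$ have $D(\cdot\mid c)\le\ell\gamma$. Conversely, for $\ell\ge1$, a set $R\not\ni c$ whose boundary edges have $D(\cdot\mid c)\le(\ell-1)\gamma$ is a union of components of $G_c^\ell$.

### A.2 The Search

A *pendant of rank $n$ at $r$* is a component $H$ of $G_r^{5n}$ with $|H|\le p2^{-n}$. A set *hangs at $r$ with rank $n$* if it is a possibly empty union of such pendants. We start with any $r$ and the pendant $V\setminus\{r\}$ of rank $0$.

Fix a pendant $H$ of rank $n$ at $r$. A *bridge of depth $d$* is a triple $(a,b,J)$, with $a\neq b$ in $H$, such that $|J|\le p2^{-n-d}$ and
$$J=H\cap C_i(a\to b)\cap C_j(b\to a)\quad\text{for some }1\le i,j\le d .$$
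If $J=\emptyset$, the bridge is *solved* by the edge $ab$. Otherwise, it is solved by any $c\in J\cup\{a,b\}$ such that:

1. $C_{d+1}(c\to a)\ne C_{d+1}(c\to b)$;
2. for each $y\in\{a,b\}\setminus\{c\}$, the triple $(y,c,J\cap C_{d+1}(c\to y))$ is a solvable bridge of depth $d+1$;
3. the rest $R$ of $J\setminus\{c\}$ hangs at $c$ with rank $n+d$.

There are polynomially many bridges, so dynamic programming decides which are solvable.

To process $H$, we first test whether it hangs at $r$ with rank $n+1$. If not, we try all $z,t\in H$ with $t\notin C_1(z\to r)$, allowing $z=t$, and form
$$R_r=H\cap C_1(z\to r),\qquad R_z=H\setminus\big(\{z\}\cup C_1(z\to r)\cup C_1(z\to t)\big).$$
If $t\ne z$, we also form
$$J=H\cap C_1(z\to t)\cap C_1(t\to z),\qquad R_t=\big(H\cap C_1(z\to t)\big)\setminus(J\cup\{t\}).$$
We accept if each $R_x$ hangs at $x$ with rank $n+1$ and, when $t\neq z$, the triple $(z,t,J)$ is a solvable bridge of depth $1$. We then add the edge $rz$ and the edges that solve the bridge.

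All new pendants are processed recursively. They are disjoint and have higher rank, so the total time is polynomial.

### A.3 The Search Never Fails

Let $t$ be a node of $T$ each of whose branches contains at most $|H|/2$ nodes of $H$. If $t\notin H$, then by (A4) each component of $G_r^{5n+5}$ inside $H$ has a hull that avoids $t$. It has size at most $|H|/2$, so $H$ hangs at $r$ with rank $n+1$.

Suppose $t\in H$. Walk from $t$ toward $r$ and let $z$ be the last node before first leaving $H$. The next edge is a boundary edge of $H$. We check the three sets. In each case, (A2) and (A5) will bound $D(\cdot\mid x)$ on the boundary edges of $R_x$ by $(5n+2)\gamma$. Then $R_x$ is a union of components of $G_x^{5n+5}$.

- **$R_r$.** Its boundary edges are boundary edges of $H$ or of $C_1(z\to r)$. The path from any $u\in R_r$ to $z$ uses the boundary edge next to $z$, so $D(u,z\mid r)\le5n\gamma$. The set lies in one branch of $t$.
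- **$R_z$.** Its boundary edges are boundary edges of $H$ or of components of $G_z^1$. Each $u\in R_z$ has $D(u,r\mid z)\le\gamma$. By (A4), the hull of each of its components avoids $z$ and $C_1(z\to t)$, and hence avoids $t$.
- **$R_t$.** Its boundary edges are boundary edges of $H$, $C_1(z\to t)$ or $C_1(t\to z)$. Each $u\in R_t$ has $D(u,r\mid t)\le D(u,z\mid t)\le\gamma$, since $z$ separates $u$ from $r$. Each of its components lies in one branch of $t$.

Thus all these components have size at most $|H|/2$, and so does $J$.

It remains to show that a bridge $(a,b,J)$ is solvable whenever $a$ and $b$ lie on the path from $z$ to $t$, say in this order. We use downward induction on $d$, noting that $J$ is empty when $d>\lg p$. Each node of $J$ attaches to the $a$–$b$ path at an interior node. Choose an interior node $m$ such that at most $|J|/2$ nodes attach strictly before it and at most $|J|/2$ strictly after it. Note that $m\in H$.

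*Case $m\in J$.* Take $c=m$. Condition 1 holds by (A4), and both new sets have size at most $|J|/2$. Each edge $uv$ in the hull of $C_{d+1}(c\to a)$ has $D(u,b\mid c)=0$, so (A2) and (A4) give $D(u,v\mid b)\ge D(u,v\mid c)>d\gamma$. Hence $C_{d+1}(c\to a)\subseteq C_j(b\to a)$, and
$$J\cap C_{d+1}(c\to a)=H\cap C_i(a\to c)\cap C_{d+1}(c\to a)$$
has the required form. The same holds on the side of $b$.

*Case $m\notin J$.* Suppose $m\notin C_i(a\to b)$, the other possibility being symmetric, and take $c=a$. By (A4), the hull of $C_{d+1}(a\to b)$ avoids $m$. So $J\cap C_{d+1}(a\to b)$ has size at most $|J|/2$, and it has the required form.

In both cases, each $u\in R$ has $D(u,y\mid c)\le(d+1)\gamma$ for $y\in\{a,b\}$. This also holds for $y=r$, because $a$ separates $u$ from $r$. A boundary edge of $R$ either ends at $c$ or is a boundary edge of $H$, $C_i(a\to b)$, $C_j(b\to a)$ or a component of $G_c^{d+1}$. By (A2), it has
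$$D(\cdot\mid c)\le(5n+2d+1)\gamma\le(5(n+d)-1)\gamma .$$
Since $|R|\le|J|$, condition 3 follows from (A5).

### A.4 Any Output Is Approximately Markov

The construction splits $\hat T$ recursively into subtrees that share a separator. A pendant is split at $r$, $z$ and $t$, and a bridge is split at $c$. Each bridge level raises the rank of the resulting pendants by one, so the recursion has depth $O(\lg p)$. With $\ell=\lceil5\lg p\rceil$, no component of $G_c^\ell$ meets two different sides of a split at $c$. Thus (A3) applies with $\tau=\ell\gamma$.

We claim that $I(u;v\mid c)\le2s\tau^2$ if $c$ lies between $u$ and $v$ in a subtree with $s$ levels of recursion left. If $u$ and $v$ lie in the same child, we use induction. Otherwise the separator $c_1$ lies strictly between them, and the claim is clear if $c=c_1$. If $c$ lies between $u$ and $c_1$, say, then
$$I(u;v\mid c)\le I(u;c_1\mid c)+I(u,c;v\mid c_1)\le2(s-1)\tau^2+2\tau^2 .$$
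The resulting bound is $O(\gamma^2\lg^3p)$. ∎

## B PROOF OF LEMMA 2

### B.1 A Perturbation Identity

Write $e^-$ and $e^+$ for the tail and head of an edge, and $\nabla g(e)=g(e^+)-g(e^-)$. Fix nodes $u$ and $v$, other than the source and sink, with $u$ earlier than $v$. Given that the walk visits $w$, let $f(w)$ be the probability that it visits $u$ at or before $w$. Let $g(w)$ be the probability that it visits $v$ at or after $w$.

Along the walk, $g$ is a $[0,1]$-valued martingale until the time of $v$ is reached or passed. After that it has at most one nonzero increment. The same holds for $f$ along the reversed walk. Consequently,
$$\sum_eF(e)\nabla f(e)^2\le2,\qquad\sum_eF(e)\nabla g(e)^2\le2. \tag{1}$$
Moreover, between two stopping times, the expected squared change of $g$ is at most twice the expected sum of its squared increments. The same is true of $f$ in reverse. We call this the *increment bound*.

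**Lemma 4.** *Let $F$ and $F'$ be networks on the same nodes, with $f$ defined from $F'$ and $g$ from $F$. Then*
$$F'[u,v]-F[u,v]=\sum_e(F'-F)(e)\,f(e^-)\nabla g(e)+(\pi'-\pi)(u)\,g(u)+(\pi'-\pi)(v)\,f(v).$$

*Proof.* We have $\sum_{e^+=w}F'(e)f(e^-)=\pi'(w)f(w)-\pi'(u)\mathbf 1\{w=u\}$. Therefore $\sum_eF'(e)f(e^-)\nabla g(e)=-\pi'(u)g(u)$.

We also have $\sum_{e^-=w}F(e)\nabla g(e)=-\pi(v)\mathbf 1\{w=v\}$. Therefore $\sum_eF(e)f(e^-)\nabla g(e)=-\pi(v)f(v)$.

Subtract, and use $F'[u,v]=\pi'(v)f(v)$ and $F[u,v]=\pi(u)g(u)$. ∎

### B.2 Dyadic Refinement

Set
$$\theta=2h\delta,\qquad\mu=\sqrt\theta,\qquad r=h(\delta+q^3\theta),\qquad\gamma=4(1+r/\theta)\sqrt{r/\mu}.$$
We may assume that $\mu\ge2r$ and $\gamma q\le\frac12$, since otherwise $\delta'\ge1$.

We build networks $F_0,\dots,F_h$ whose edges are *open* or *frozen*. In $F_\ell$, open edges join the endpoints of dyadic intervals of length $L2^{-\ell}$. The network $F_0$ is a single open edge.

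Consider an interval $[a,b]$ with midpoint $c$ and open flows $A(x,y)$. Split these flows into the slices $W_z(x,y)=A(x,y)\hat P_{c\mid ab}(z\mid x,y)$, and proceed as follows.

1. Freeze every entry below $\theta$. That is, leave it as a direct edge from $(a,x)$ to $(b,y)$ and set it to zero in $W_z$.
2. If the remaining total $w$ of $W_z$ is below $\mu$, freeze the whole slice.
3. Otherwise, let $R$ and $S$ be the row and column sums of $W_z$. Replace the slice by open edges of flow $R(x)$ into a new node $(c,z)$, and of flow $S(y)$ out of it.

We return $F_h$. Its leak is at most $\lambda=h(q^3\theta+q\mu)$.

**An invariant.** At level $\ell$, each interval has weights $s,t:\Sigma\to[0,1]$ such that $O(x,y)=s(x)\hat P_{ab}(x,y)t(y)$ satisfies
$$\|(A-O)_+\|_1\le\ell\delta,\qquad\|A-O\|_1\le\ell(\delta+q^3\theta). \tag{2}$$
To pass to the next level, compare $W_z$ with the rank-one matrix
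$$O_z(x,y)=s(x)\hat P_{ac}(x,z)\hat P_{b\mid c}(y\mid z)t(y).$$
The $\delta$-Markov property adds $\delta$ to both bounds. Step 1 adds at most $q^3\theta$ to the second and nothing to the first. Delete the frozen slices from both arrays. Summing over $y$, or over $x$, then gives (2) for the two halves.

The open flow on an interval is at least $1-\lambda$, and $O\le\hat P_{ab}$. Hence $\|A-\hat P_{ab}\|_1\le\lambda+2r$. Since $F_\ell[(a,x),(b,y)]=A(x,y)$, it remains to bound the effect of later levels.

**One slice.** Let $E=RS^\top/w-W_z$ be the change made in step 3. Since $\|W_z-O_z\|_1\le r$ and $O_z$ has rank one, $\|E\|_1\le4r$.

Nonzero entries of $W_z$ are at least $\theta=2h\delta$, so the first bound in (2) gives $W_z\le2O_z$. Nonzero entries of $R$ and $S$ are also at least $\theta$, so the corresponding marginals of $O_z$ are larger by a factor of at most $1+r/\theta$. The total of $O_z$ is at least $\mu/2$. Therefore
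$$|E(x,y)|\le4(1+r/\theta)^2R(x)S(y)/\mu .$$
The geometric mean of the two bounds gives $|E(x,y)|\le\gamma\sqrt{R(x)S(y)}$. For any vectors $\phi,\psi$, it follows that
$$|\phi^\top E\psi|\le\gamma q\,\|\phi\|_R\|\psi\|_S,\qquad\text{where }\|\phi\|_R^2=\sum_xR(x)\phi(x)^2. \tag{3}$$

**One level.** Apply Lemma 4 with $F=F_\ell$, and with $F'$ equal to $F_{\ell+1}$ watched only on the old nodes. Node flows agree. The rows and columns of $E$ sum to zero, so a slice contributes $\tilde f^\top E\tilde g$. Here $\tilde f$ is $f$ at time $a$, centered under $R$, and $\tilde g$ is $g$ at time $b$, centered under $S$.

The term $\|\tilde f\|_R^2$ is at most the contribution of the flow $RS^\top/w$ to the first sum in (1). Let $\phi$ be $g$ at time $a$, shifted by the same constant as $\tilde g$. By (3), the contribution of $W_z$ to the second sum in (1) is
$$\|\phi\|_R^2+\|\tilde g\|_S^2+2\phi^\top E\tilde g\ \ge\ \tfrac12\|\tilde g\|_S^2 .$$
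By (1), (3) and Cauchy–Schwarz over all slices, one level changes $F[u,v]$ by at most $3\gamma q$. The total error is at most $\lambda+2r+3\gamma qh\le\delta'$. ∎

## C PROOF OF LEMMA 3

Set
$$\xi=\Lambda^{-20},\qquad N=\lceil\Lambda^{C_1}\rceil,\qquad M=N^{-2},$$
where the constant $C_1$ is chosen at the end. We may assume that the leak is at most $\xi^2M/2$. The letter $K$ denotes a quantity $\Lambda^{O(1)}$ *whose exponent does not depend on $C_1$*. Its value may change between occurrences.

A node of $F$ is *heavy* if its flow is at least $M$, and *light* otherwise. Fix heavy nodes $u$ and $v$ at times $0<i<i'<L$. We make three approximations, none of which depends on $u$ or $v$. Each changes $F[u,v]$ by $O(\Lambda^{-9})$. All flows used below can be computed by forward and backward recursions.

### C.1 Assigning Symbols To Excursions

An *excursion* is a piece of the walk between consecutive heavy nodes. The *mass* of a set of excursions is the sum of their probabilities.

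Consider an excursion from time $s$ to time $t\ge s+2$. There is a unique integer $c\in(s,t)$ divisible by the highest power of two. It is the midpoint of a dyadic interval containing $[s,t]$, which we call the *block*. If the excursion visits a node $z$ at time $c$, we say that it has *class* $z$.

Each class has mass below $M$. By the Markov property at $z$, the start and end of its excursions are independent. From now on, we consider only classes of mass at least $\xi M$.

The *core* of $z$ is the set of integers $j$ such that its excursions starting before $j$ have mass at least $\xi^2M$, and so do those ending after $j$. It is an interval containing $c$. For $j$ in the core, the excursions of class $z$ with $s<j<t$ have mass at least $\xi^2M$, and those that skip $j$ have mass at most $\xi^2M/2$. So we can choose a symbol $\sigma_z(j)$ such that excursions of class $z$ visit the light node $(j,\sigma_z(j))$ with mass at least $\eta M$, where $\eta=\xi^2/(2q)$.

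Distinct classes are *neighbors*, written $z\sim z'$, if $\sigma_z(j)=\sigma_{z'}(j)$ for some $j$ in both cores. We fix one such *conflict time* for each pair. Distances between classes refer to this graph.

We now define a network $F_1$. Its nodes are the heavy nodes and one *hub* for each class, also denoted $z$. The hubs with midpoint $c$ receive distinct times in $(c,c+1)$. An excursion of class $z$ from $x$ to $y$ is routed as $x\to z\to y$, and every other excursion becomes a direct edge. The walk has the same law on heavy nodes, so $F_1[u,v]=F[u,v]$.

**Lemma 5.** *Each class has at most $K$ neighbors. With $g$ defined from $F_1$, we have $\sum_{z\sim z'}(g(z)-g(z'))^2\le K/M$.*

*Proof.* Let $z\sim z'$ share the light node $w$ at their conflict time $j$. The excursions of class $z$ through $w$ form a product $A\times B$ of a set of pasts and a set of futures. Define $A'\times B'$ likewise. Both products have mass at least $\eta M$, and $\pi(w)<M$. By the Markov property at $w$, the crossed sets $A\times B'$ and $A'\times B$ have mass at least $\eta^2M$.

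The blocks of neighbors are nested. At most $qh$ classes have a block containing that of $z$. Suppose instead that the block of $z'$ is strictly smaller, so that $j$ differs from the midpoint $c$ of $z$. If $j>c$, the excursions in $A\times B'$ visit the light node $z$ and end in the block of $z'$. All excursions through $z$ have total mass below $M$, and each ends in the blocks of at most $2qh$ classes. So there are at most $2qh/\eta^2$ such neighbors. The case $j<c$ is symmetric.

Let $S$ and $G$ be the values of $g$ at the start and end of an excursion. For a set of excursions, let $\mathcal E(\cdot)$ be the mass-weighted sum of $(G-S)^2$. Its total over all excursions is at most $4$, by (1) and the increment bound for $F$. Consider the five numbers
$$g(z),\quad\mathbb E[S\mid A],\quad\mathbb E[G\mid B'],\quad\mathbb E[S\mid A'],\quad g(z').$$
We bound the squares of their consecutive differences by Jensen's inequality.

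- Within class $z$, the mean of $G$ given the start is $g(z)$. So the first is at most $\mathcal E(\text{class }z)/(\eta M)$.
- The second is at most $\mathcal E(A\times B')/(\eta^2M)$.
- The last two are each at most $\mathcal E(\text{class }z')/(\eta M)$.

Each class occurs in at most $K$ pairs. An excursion lies in $A\times B'$ for at most $(2qh)^2$ pairs, since it must start in the block of $z$ and end in that of $z'$. Summing over pairs proves the claim. ∎

### C.2 Linking Neighbors

Let $z\sim z'$ have conflict time $j$, with hub $z$ earlier than hub $z'$. Let $\alpha$ be the law of the start of class $z'$, conditioned on being before $j$. Let $\beta$ be the law of the end of class $z$, conditioned on being after $j$.

For a small $\varphi>0$, remove flow $\varphi\alpha(x)$ from each edge $x\to z'$ and flow $\varphi\beta(y)$ from each edge $z\to y$. Add a *link* $z\to z'$ of flow $\varphi$, and direct edges $x\to y$ of flow $\varphi\alpha(x)\beta(y)$. Doing this for every pair gives a network $F_2$ with the same node flows. By Lemma 5 and the definition of the core, each edge loses a fraction at most $K\varphi/M$ of its flow. We take this fraction below $\frac12$.

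Write $f(\alpha)$ and $g(\beta)$ for averages. By Lemma 4,
$$F_2[u,v]-F_1[u,v]=\sum_{z\sim z'}\varphi\,\big(f(z)-f(\alpha)\big)\big(g(z')-g(\beta)\big).$$
Insert $f(z')$ in the first factor. By (1) for $F_2$, we get $\sum\varphi(f(z)-f(\alpha))^2=O(1)$. Insert $g(z)$ in the second factor. By Lemma 5 and (1) for $F_1$, we get $\sum\varphi(g(z')-g(\beta))^2\le K\varphi/M$.

We can thus choose $\varphi=M/K$ so that the change is at most $\Lambda^{-9}$ and the links at each hub carry total flow at most $\xi^2M$.

The edges of $F_2$ receive the following *types*.

- A direct edge that skips no integer time is *plain*.
- An edge between a heavy node and hub $z$ is a *lane edge* if all the integer times it skips are in the core of $z$. Its *home* is $z$, and it uses *lane* $z$ at those times.
- A link $z\to z'$ is a lane edge with home $z$. The two cores intersect, so they cover the times it skips. It uses lane $z$ in the core of $z$, and lane $z'$ afterward.
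- All other edges are *bad*.

Define the *load* as
$$\kappa=\max_t\ \sum_{e\text{ bad}:\ \mathrm{time}(e^-)\le t<\mathrm{time}(e^+)}\frac{F(e)}{\pi(e^-)} .$$
For each $t$, at most $h$ blocks contribute. In one block, excursions that skip the midpoint contribute at most $\xi^2$, and discarded classes at most $q\xi$. Bad edges into hubs contribute at most $q\xi^2$, and those out of hubs at most $q\xi$. The new direct edges, charged to the larger block of their pair, contribute at most $q\xi^2$. So $F_2$ has load $\kappa_0\le5qh\xi\le5\Lambda^{-18}$.

### C.3 Removing Bad Edges

In this subsection, $F$ denotes the current network, initially $F_2$. The *detour* of a bad edge $x\to y$ is the following random path. Run the walk from $x$ until it chooses an edge $w\to w'$ with $\mathrm{time}(w')\ge\mathrm{time}(y)$. Redirect that edge to $y$, keeping its type, home and lanes. The redirected edge skips no new times.

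Let $D$ be the signed flow that removes every bad edge and sends its flow along its detour. We repeatedly replace $F$ by $F+\tau D$, for a small step size $\tau$.

**Flows.** A walk from $x$ visits $w$ with probability at most $\pi(w)/\pi(x)$. Hence all detours together place flow at most $\kappa F(e)$ on an edge $e$ and its redirected copies. One step therefore has these effects.

- The load is multiplied by at most $1-\tau+\tau\kappa\le1-\tau/2$.
- Node flows, and flows on edges that are not bad, do not decrease.
- The flow through a node, and its total outflow with a given home, grow by a factor at most $1+\tau\kappa$.

Over all steps, the last factors multiply to at most $e^{2\kappa_0}\le2$.

**Error of one step.** Let both $f$ and $g$ be defined from $F$. A bad edge $x\to y$ contributes to $\sum_eD(e)f(e^-)\nabla g(e)$ its flow times
$$\mathbb E\sum_{e\in\text{detour}}\big(f(e^-)-f(x)\big)\nabla g(e).$$
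Without the redirection, this is a martingale sum, except for a step out of $v$. Such steps contribute at most $\kappa$ over all bad edges. The redirection adds
$$\mathbb E\big[(f(w)-f(x))(g(y)-g(w'))\big].$$

By the increment bound, $\pi(x)\,\mathbb E(f(w)-f(x))^2$ is at most twice the sum of $F(e)\nabla f(e)^2$ over edges whose head is strictly between $x$ and $y$ in time. Similarly, $\pi(x)\,\mathbb E(g(w')-g(x))^2$ is at most twice the sum of $F(e)\nabla g(e)^2$ over edges whose tail has time in $[\mathrm{time}(x),\mathrm{time}(y))$. By (1) and the definition of the load,
$$\sum_{\text{bad}}F(x\to y)\,\mathbb E(f(w)-f(x))^2\le4\kappa,\qquad\sum_{\text{bad}}F(x\to y)\,\mathbb E(g(w')-g(x))^2\le4\kappa .$$
Also, $\sum_{\text{bad}}F(x\to y)(g(y)-g(x))^2\le2$. Cauchy–Schwarz now gives
$$\Big|\sum_eD(e)f(e^-)\nabla g(e)\Big|=O(\sqrt\kappa).$$

Lemma 4 requires the function $f'$ of the updated network in place of $f$. That lemma also shows that $F[u,w]$ changes by at most $3\tau\|D\|_1$. Since $f(w)=F[u,w]/\pi(w)$ for $w$ later than $u$, and $\pi(w)\ge\xi M$, we have $|f'-f|=O(\tau\|D\|_1/(\xi M))$. The two node terms in Lemma 4 are each at most $\tau\kappa$. One step thus changes $F[u,v]$ by
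$$O\Big(\tau\sqrt\kappa+\frac{\tau^2\|D\|_1^2}{\xi M}\Big),\qquad\text{where }\|D\|_1\le\mathrm{poly}(L,q).$$

We take $O(\Lambda^2/\tau)$ steps with $\tau=1/\mathrm{poly}(L,\Lambda)$ small enough. The first terms sum to $O(\sqrt{\kappa_0})=O(\Lambda^{-9})$, and the second to at most $\Lambda^{-9}$. The final network $F_3$ has the following properties.

**(P1)** Each hub has flow in $[\xi M,2M]$. Neighboring hubs are joined by an edge of flow at least $M/K$.

**(P2)** An edge with home $z$ has its tail at $z$ or at a heavy node. Those with heavy tail $x$ have total flow at most $2F_3(e_{xz})$, where $e_{xz}$ is the original lane edge $x\to z$. In particular, all edges with home $z$ have total flow at most $6M$.

**(P3)** Bad edges have total flow at most $e^{-\Lambda^2}$.

### C.4 Subsampling

Draw $N$ independent walks from $F_3$. We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{O(\Lambda)-\Lambda^2}$. This allows union bounds over walks, classes and pairs of nodes.

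By (P3), w.o.p. no walk uses a bad edge. Otherwise the algorithm reports failure. For the analysis, a walk on a bad edge is given a private label.

**Labels.** A walk at a heavy node at time $j$ is labeled with the symbol of that node. A class is *active* at time $j$ if $j$ is in its core and some walk has used its lane at or before $j$.

Go through the active classes in a fixed order of decreasing block length. A class becomes its own *leader* if no neighbor is already a leader. Otherwise its leader is the first such neighbor. A walk in a lane with leader $z$ is labeled $\sigma_z(j)$.

Distinct leaders give distinct labels, and none of these is the symbol of a heavy node at time $j$. We return the Markov chain $Q$ whose adjacent pairs have the empirical distribution of the labels.

**Error decomposition.** For walk $\nu$, let $\phi_i(\nu)$ indicate that it visits $u$. For $j>i$, let $\phi_j(\nu)$ be the average of $\phi_{j-1}$ over the walks with the same label at time $j$. Averaging is an orthogonal projection, so
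$$\sum_{j,\nu}(\phi_j(\nu)-\phi_{j-1}(\nu))^2\le N. \tag{4}$$
Let $G_j(\nu)$ be the value of $g$ at the first node of walk $\nu$ with time at least $j$. Under $Q$, the probability of seeing the symbols of $u$ and $v$ at times $i$ and $i'$ is $N^{-1}\sum_\nu\phi_{i'}(\nu)G_{i'}(\nu)$. Summing over $i<j\le i'$, this equals
$$\frac1N\sum_\nu\phi_iG_i+\frac1N\sum_{j,\nu}\phi_{j-1}(G_j-G_{j-1})+\frac1N\sum_{j,\nu}(\phi_j-\phi_{j-1})G_j. \tag{5}$$

To bound these terms, we need tail bounds along one walk. A nonnegative function on edges or nodes is *tame* if it is at most $K$ everywhere and its sum along the walk is at most $K$ w.o.p. For a function $a$ on edges, let $a^{\rm out}(w)$ and $a^{\rm in}(w)$ be its flow-weighted averages over the edges out of and into $w$.

**Lemma 6.** *The following hold in $F_3$.*

1. *If $0\le a\le K$ and one of $a$, $a^{\rm out}$, $a^{\rm in}$ is tame, then all three are.*
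2. *If $b$ is a tame function on hubs, then so are $z\mapsto\sum_{z'\sim z}b(z')$ and $e\mapsto b(\mathrm{home}(e))$.*
3. *If $a$ is a tame function on lane edges, then so is $\bar a(z)=M^{-1}\sum_{\mathrm{home}(e)=z}F_3(e)a(e)$.*
4. *The function $d(e)=\nabla g(e)^2$ is tame. So is the function on lane edges*
$$a_*(e)=\max\{(g(e^+)-g(z))^2:\ \mathrm{dist}(z,\mathrm{home}(e))\le2\}.$$

*Proof.* (1) Let $Y_n\in[0,1]$ be adapted, with conditional means $\bar Y_n$. Then
$$\exp\Big(\sum Y_n-2\sum\bar Y_n\Big)\quad\text{and}\quad\exp\Big(\tfrac12\sum\bar Y_n-\sum Y_n\Big) \tag{6}$$
are supermartingales. So w.o.p. each sum is at most twice the other plus $2\Lambda^2$. Apply this to $a/K$ along the walk and along the reversed walk.

(2) Give each link the value of $b$ at its tail. This function is tame, and so is its in-average. By (P1), that average at $z$ is at least $K^{-1}$ times the sum of $b$ over the earlier neighbors of $z$. Later neighbors are symmetric.

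For the second function, edges whose tail is a hub are immediate. The function equal to $b(z)$ on each $e_{xz}$, and zero elsewhere, is tame. By (P2), twice its out-average dominates the out-average of $b(\mathrm{home}(e))$ at heavy nodes.

(3) Edges with tail $z$ contribute at most $2a^{\rm out}(z)$ to $\bar a(z)$. For the others, define
$$a_0(e_{xz})=\frac1{F_3(e_{xz})}\sum_{e^-=x,\ \mathrm{home}(e)=z}F_3(e)a(e),$$
and let $a_0$ be zero elsewhere. By (P2), $a_0\le K$. Also $a_0^{\rm out}\le a^{\rm out}$, so $a_0^{\rm in}$ is tame. The remaining contribution is at most $2a_0^{\rm in}(z)$.

(4) From any node, the expected remaining sum of $d$ is at most $2$, and $d\le1$. By the Markov property, the sum exceeds $5n$ with probability at most $2^{-n}$. So $d$ is tame.

By (P1), $b(z)=\sum_{z'\sim z}(g(z)-g(z'))^2$ is at most $K(d^{\rm in}+d^{\rm out})(z)$, so it is tame. By (P2), the function $(g(e^-)-g(\mathrm{home}(e)))^2$ has out-average at most $2d^{\rm out}$, so it is tame too. To bound $a_*$, pass from $e^+$ to $e^-$, then to the home, and then along at most two links, using part 2. ∎

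**Sampling error.** By Hoeffding's inequality, the first term of (5) is within $\Lambda/\sqrt N$ of $F_3[u,v]$ w.o.p.

Labels at time $j$ depend only on edges chosen before time $j$. So the second sum in (5) is a martingale, if we reveal the walks one at a time within each time step. Its increments $y_n$ lie in $[-1,1]$. Each $G_j-G_{j-1}$ involves at most $q+1$ edges, so Lemma 6 gives $\sum y_n^2\le KN$ w.o.p.

For $|s|\le\frac12$, we have $\exp(s\sum y_n-s^2\sum y_n^2)\le\prod(1+sy_n)$, and the product has mean one. Taking $s=\pm N^{-1/2}$ bounds the second term of (5) by $K/\sqrt N$ w.o.p.

**Collision error.** In the third term of (5), the differences $\phi_j-\phi_{j-1}$ sum to zero over each group of equally labeled walks. A group at a heavy node contributes nothing, because $G_j$ is constant on it.

The group of a leader $z$ contributes only if it has at least two walks, one of which was not in the group of $z$ at time $j-1$. We call this a *collision*. Within it, we may replace $G_j$ by $G_j-g(z)$. By (4) and Cauchy–Schwarz, the third term is at most $\sqrt{W/N}$ in absolute value, where
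$$W=\sum_{\text{collisions }(j,z)}\ \sum_{\nu\text{ in the group}}(G_j(\nu)-g(z))^2 .$$

We first show that w.o.p. each leader has at most $K$ collisions. A walk joins the group of $z$ in one of two ways.

- *It starts to use the lane of $z$ or of a neighbor.* Fix a home. By (P2), a given walk uses an edge with this home with probability at most $6M$. Since $6NM\le1/e$, fewer than $\Lambda^2$ walks do so w.o.p. The out-averages of the indicator of this home sum to at most $6/\xi$ over all nodes. By Lemma 6, each walk therefore uses at most $K$ such edges w.o.p. Only homes within distance two of $z$ matter, and there are at most $K$ of them.
- *The leader of its lane $z'$ changes.* That leader depends only on which classes are active among the at most $qh$ whose blocks contain that of $z'$. Each class is active on an interval, so there are at most $2qh$ changes.

Hence an edge of a walk takes part in at most $K$ collisions. Call it *crowded* if another walk uses an edge whose home is within distance four of its own. Only crowded edges take part in collisions, and the leader is within distance two of their home. Therefore
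$$W\le K\sum_\nu\ \sum_{e\text{ crowded in walk }\nu}a_*(e).$$

Let $Y_\nu$ be the inner sum, restricted to edges crowded by a walk $\nu'<\nu$. Given the earlier walks, its mean is at most
$$M\sum_{\nu'<\nu}\ \sum_{\text{lane edges }e\text{ of }\nu'}\ \sum_{\mathrm{dist}(z,\mathrm{home}(e))\le4}\bar a_*(z).$$
By Lemma 6, w.o.p. this is at most $NMK$, and also $Y_\nu\le K$, for every $\nu$. The conditional means then sum to at most $N^2MK=K$. Applying (6) to $\min(Y_\nu/K,1)$ gives $\sum_\nu Y_\nu\le K$ w.o.p. The same argument with the walks in reverse order handles $\nu'>\nu$. Hence $W\le K$ w.o.p.

**Conclusion.** Expression (5) is within $K/\sqrt N$ of $F_3[u,v]$. Choose $C_1$ so that this is at most $\Lambda^{-9}$. With probability at least $1-e^{-\Lambda}$, the chain $Q$ then matches the original network to within $\Lambda^{-8}$ on all pairs of heavy nodes.

At any two times, heavy pairs have total probability at least $1-2(q+1)M$ in the original network. All other pairs therefore have probability at most $2(q+1)M+q^2\Lambda^{-8}\le\Lambda^{-5}$ in both models. ∎

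## D PROOFS OF THEOREMS 1 AND 2

For a distribution $R$ and transition matrices $Q$, let $\mathrm{err}_R(a,b)=\|R_{ab}-R_aQ_{b\mid a}\|_1$. If $Q_{b\mid a}$ is the composition of $Q_{c\mid a}$ and $Q_{b\mid c}$, the triangle inequality gives
$$\mathrm{err}_R(a,b)\le\mathrm{err}_R(a,c)+\mathrm{err}_R(c,b)+\|R_{acb}-R_{ac}R_{b\mid c}\|_1. \tag{7}$$
If $Q$ is a Markov chain, then also $\mathrm{err}_R(a,b)\le2\|R_{ab}-Q_{ab}\|_1$.

**Proof of Theorem 1.** Apply Lemma 2 and then Lemma 3. For large enough $C$, every dyadic interval in $[1,m]$ has $\|Q_{ab}-\hat P_{ab}\|_1\le2q^2\Lambda^{-5}$. Any interval $[i,j]$ is a union of at most $2h$ consecutive dyadic intervals. By (7),
$$\|Q_{ij}-\hat P_{ij}\|_1\le\mathrm{err}_{\hat P}(i,j)+\|Q_i-\hat P_i\|_1=O(hq^2\Lambda^{-5}+h\Lambda^{-C}),$$
which is at most $1/\Lambda$. ∎

**Proof of Theorem 2.** Let $\Lambda=C_2kq\lg p/\varepsilon$ for a large constant $C_2$, and let $\rho^2$ be the bound in Lemma 1. By Pinsker's inequality, $\hat P$ is $O(\rho+\zeta)$-Markov along every path of $\hat T$. For large enough $C$, Theorem 1 applies to each heavy path, and $\rho+\zeta\le\Lambda^{-2}$. All calls succeed with probability at least $1-pe^{-\Lambda}\ge0.99$.

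Two nodes on the same heavy path have $\mathrm{err}_P=O(1/\Lambda)$. By (7), every ancestor $a$ and descendant $b$ have $\mathrm{err}_P(a,b)=O(\lg p/\Lambda)$.

Given $|S|\le k$, add the root and all least common ancestors in $\hat T$. This gives a set $\bar S$ of at most $2k$ nodes, which we order from the root downward. Let $a(v)$ be the nearest proper ancestor of $v$ in $\bar S$. It separates $v$ in $\hat T$ from the set $W_v$ of other earlier nodes.

Under $Q$, the variables $X_v$ and $X_{W_v}$ are independent given $X_{a(v)}$. Under $P$, we apply (A3) to the partition into components of $\hat T-a(v)$, which gives
$$I_P(X_v;X_{W_v}\mid X_{a(v)})\le2k\rho^2 .$$
Replace the conditional distributions of $P_{\bar S}$ by those of $Q_{\bar S}$ one node at a time. By Pinsker's inequality,
$$\|P_{\bar S}-Q_{\bar S}\|_1\le2\zeta+\sum_v\Big(2\sqrt k\,\rho+\mathrm{err}_P(a(v),v)\Big)=O\Big(\frac{k\lg p}\Lambda\Big).$$
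For large enough $C_2$, this is at most $\varepsilon$. Every step takes time $\mathrm{poly}(p,\Lambda)$. ∎
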